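\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cFB}{c^{\mathrm{FB}}}
\newcommand{\cLF}{c^{0}}
\newcommand{\ubar}{\underline{c}}
\newcommand{\obar}{\overline{c}}
\newcommand{\Dbar}{\overline{\Delta}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Betting Against Your Own Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lukyanov, Vlasova and Ziskelevich (2025) show that the cheapest way to
embolden a career-concerned adviser is to pay her after failure, and that
the organization never pays enough to remove her excess caution. Could she
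buy the protection herself? We add competitive insurers to their model,
keeping risk neutrality and a linear career payoff. If trades are hidden
from future employers, nobody trades and advice is unchanged. If trades are
public, and she may place large enough price-contingent orders on both sides
of the market, advice is first best in every perfect Bayesian equilibrium
and the organization pays nothing. We find the exact position limits this
requires. For general information structures, with unlimited positions and
outcomes that statistically identify the state, the loss from career
concerns is at most the career weight times the expected gap between the
adviser's self-assessed ability and its convex envelope over beliefs. With
finitely many types, this is the exact worst case.
\end{abstract}

\section{Introduction}\label{sec:intro}

A geologist who recommends a well will be remembered if it comes up dry. So
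will a research director whose drug fails its trial. Each holds, through her
career, a position in the project that she did not ask for, and each may
avoid the position by declining projects that deserve to go ahead.
\citet{LVZ}, henceforth LVZ, study how an employer should respond. Among
nonnegative payments, the cheapest remedy is a payment after failure. The
remedy is still costly, so the employer never restores efficient advice.

LVZ interpret the payment as career insurance. This raises a question they
do not ask. Insurance is something people buy, and the insured event here is
public and contractible. Why should the employer have to supply it?

There seem to be two good reasons. The adviser is risk neutral, so she has
no taste for insurance. She also knows more about the project than any
insurer, so a market should collapse under adverse selection. We show that
this reasoning is right when the purchase is hidden from the labor market,
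and that it fails when the purchase is public. A public market that accepts
sufficiently large demand schedules, for and against the project, removes
the distortion entirely.

The reason is that reputation is itself a bet. The labor market treats a
recommender as having the average confidence of those who behave as she
does. It rewards success and penalizes failure at odds that are fair for
that average adviser. The marginal adviser is more pessimistic, and so she
dislikes the bet. But insurers who see what the labor market sees will quote
the same odds. She can therefore lay the bet off at no charge, whatever the
odds turn out to be. Every type of adviser can do this, and the insurers
break even, so nothing is left over to finance any distortion.

Our first theorem makes this precise in the LVZ model. An equilibrium
exists, and in every equilibrium advice is first best and the recommender
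exactly cancels her career exposure. LVZ obtain a unique outcome under two
further conditions: the material stake must be large relative to the career
stake, and off-path beliefs must be limits of those generated by upper
cutoffs. We need neither. After an unexpected order, observers may hold any
belief about the adviser's signal, provided insurers and employers hold the
same one.

The adviser pays a premium, so we are outside the class of nonnegative
contracts over which LVZ optimize. An employer able to impose a premium could
also support first best at zero expected cost. What is new is that no one
needs to impose it. Confident advisers would gladly refuse the policy if they
could do so unseen. Once purchases can be made in public, voluntary trade
delivers the efficient outcome and no other.

Our second theorem finds the exact position limit at which first best becomes
an equilibrium, and the larger limit at which it becomes the only equilibrium
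outcome. Uniqueness requires the right to bet on success, even where nobody
uses that right.

The third theorem leaves the LVZ signal family. It allows many states and
actions, and an adviser who knows something about her own ability. Plot her
assessment of her ability against her belief about the state. When positions
are unlimited and outcomes statistically identify the state, trade removes
every distortion if this plot is convex. In general the loss is at most the
career weight times the expected distance from the plot to its convex
envelope, and with finitely many types some decision problem attains the
bound. Convexity holds in two standard families of models: signals with
linear densities, and symmetric binary signals with any degree of
self-knowledge.

\subsection*{Related literature}

The paper is connected to three lines of work. The first concerns
reputational distortions and their remedies. \citet{Holmstrom1999} and
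\citet{HRC1986} identify the manager's exposure to her projects through her
career, and the latter study insurance supplied by the employer.
\citet{OS2006a,OS2006b} show that experts who care about reputation
typically do not report truthfully. \citet{Trueman1994} and \citet{AC1999}
study advisers with private information about their ability. Most recently,
\citet{GanLi2026} find the least-cost bonus policy that induces effort in
every equilibrium of a career-concerns model. For them, as for LVZ, the remedy
is a contract that the employer designs and pays for. Here the employer only
permits a trade.

The second line combines careers with financial markets. The closest paper is
\citet{DD1995}. There, risk-averse managers hedge extraneous noise in
corporate profits, and disclosure of the hedge can discourage hedging. Our
adviser hedges the very outcome by which she is judged, and disclosure is
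what makes the hedge possible. \citet{DP2006,DP2008} show that career
concerns generate trade and obstruct information aggregation when the trade
is the action being evaluated. That insider trading may make managers bolder
is an old idea \citep{CF1983,BF1994}; it relies on profits earned from
uninformed traders, of whom we have none. \citet{Hanson1995,Hanson2007}
argues informally for letting experts and insiders bet. We know of no earlier
result that public side trades make career-concerned advice efficient in
every equilibrium, or that measures the loss when they do not.

The third line supplies our tools. The result on secret trade is a no-trade
argument in the manner of \citet{MS1982}. Demand schedules as orders come
from \citet{Kyle1989} and \citet{RV1994}. \citet{BK1987} show that a
suitable financial position can reveal information without cost. The method
of deriving uniqueness from a payoff that each informed type can guarantee
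follows \citet{MT1992}. The link between convexity and truthful reports of
beliefs is classical \citep{Savage1971}; \citet{Cowgill2026} uses it to design
approval rules for a manager with a private, nonreputational stake.

Section~\ref{sec:model} sets out the model and Section~\ref{sec:bet} rewrites
reputation as a bet. Sections~\ref{sec:secret} and~\ref{sec:public} treat
secret and public trade. Section~\ref{sec:limits} restricts positions, and
Section~\ref{sec:general} generalizes the information structure.
Section~\ref{sec:numerical} gives an example and Section~\ref{sec:conclusion}
concludes. The Appendix contains the proofs.

\section{Model}\label{sec:model}

Information and payoffs are those of LVZ. We remove the organization's
contract and add a market.

\subsection{Information}

A project is good ($\omega=1$) or bad ($\omega=0$) with equal probability.
Independently, the adviser's ability $\theta\in\{H,L\}$ is high with
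probability $\rho\in(0,1)$. Nobody observes $\theta$. The adviser privately
sees $x\in[0,1]$, drawn from
\[
 f_\theta(x\mid1)=1+a_\theta(2x-1),\qquad
 f_\theta(x\mid0)=1-a_\theta(2x-1),
\]
where $0\le a_L=l<a_H=h<1$. Put $b=\rho h+(1-\rho)l$. Her \emph{confidence}
$p=\Prb(\omega=1\mid x)=(1-b)/2+bx$ is uniform on
$[\ubar,\obar]=[(1-b)/2,(1+b)/2]$. We write $m(c)=(c+\obar)/2$ for mean
confidence above $c$.

\subsection{Advice, trade, and payoffs}

Safe advice $S$ yields zero and leaves $\omega$ unobserved. Risky advice $R$
launches the project, which publicly succeeds or fails. The adviser gains
$g>0$ from success and loses $\ell>0$ from failure, and the organization's
payoffs are a positive multiple of these. Her expected material gain from $R$
is
\[
 M(p)=s(p-\cFB),\qquad s=g+\ell,\qquad \cFB=\ell/s,
\]
and we assume $\cFB\in(\ubar,\obar)$. Advice is \emph{first best} if, almost
surely, it is risky exactly when $p\ge\cFB$. The adviser also receives
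$\gamma\mu$, where $\gamma>0$ and $\mu$ is the probability that future
employers finally assign to $H$. She is risk neutral and can meet her
obligations.

An adviser who recommends $R$ may trade \emph{protection}. One unit pays $1$
if the project fails. Competitive insurers who assign probability $q$ to
success charge $1-q$ per unit; we call $q$ the \emph{quote}. An \emph{order}
is a continuous function $n:[\ubar,\obar]\to\R$ giving the number of units
she buys at each quote. Negative positions are bets on success. Orders must
satisfy
\[
 -B\le n(q)\le N\quad\text{for all }q,
\]
where $B,N\in[0,\infty]$ are position limits. She can always abstain by
submitting the zero order.

\subsection{Timing and equilibrium}

The adviser learns $p$ and chooses either $S$, or $R$ together with an order.
Insurers see the whole order, form a belief, and fill the order at the quote
implied by that belief. The outcome is then realized and employers update.
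Under \emph{public} trade, employers see the order. Under \emph{secret} trade
they see only the advice and the outcome.

A strategy measurably assigns to each $p$ a distribution over choices, with
the supremum norm on orders. A belief is a distribution over $p$, from which
quotes and reputations are computed by Bayes' rule. In an \emph{equilibrium},
each type makes only optimal choices, and beliefs agree almost surely with
the conditional distributions generated by the strategy. Off the path, any
distribution over $p$ is allowed.

This is perfect Bayesian equilibrium with the two usual conventions
\citep{FT1991}: observers with the same information hold the same belief, and
a deviation cannot signal something the adviser does not know. Statements
about equilibrium behavior are up to events of probability zero.

\section{Reputation as a bet}\label{sec:bet}

Let $\kappa=\gamma\rho(1-\rho)(h-l)$ and define the \emph{career exposure}
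\begin{equation}\label{eq:Delta}
 \Delta(q)=\frac{\kappa}{b}\,\frac{q-\frac12}{q(1-q)},\qquad
 \Dbar=\frac{2\kappa}{1-b^2}.
\end{equation}
The function $\Delta$ increases strictly from $-\Dbar$ at $\ubar$ to $\Dbar$
at $\obar$.

\begin{lemma}\label{lem:bet}
Suppose employers' belief about $p$ has mean $q$. The career payoff is
$\gamma\rho$ after safe advice, $\gamma\rho+(1-q)\Delta(q)$ after success,
and $\gamma\rho-q\Delta(q)$ after failure.
\end{lemma}

Recommending the project is thus the same as selling $\Delta(q)$ units of
protection at quote $q$. Until Section~\ref{sec:general} we measure payoffs
net of $\gamma\rho$. Safe advice then gives $0$, and under public trade an
order $n$ that meets quote $q$ gives type $p$
\begin{equation}\label{eq:payoff}
 M(p)+(p-q)\{\Delta(q)-n(q)\}.
\end{equation}

Without a market, a cutoff $c$ leads employers to $q=m(c)$. The marginal
adviser then expects to lose
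\[
 K(c)=\{m(c)-c\}\,\Delta(m(c)),
\]
which is LVZ's career wedge. Their Proposition~1 and its proof show that
$K-M$ is positive below, and zero at, a laissez-faire cutoff
$\cLF\in(\cFB,\obar)$. They also show that this cutoff is the only nonpooling
equilibrium when $g>\kappa/(1-b)$. We do not assume that inequality.

\section{Secret protection}\label{sec:secret}

\begin{proposition}\label{prop:secret}
Under secret trade, for any position limits, the adviser's position is almost
surely zero in every equilibrium. The equilibrium advice rules are exactly
those of the game without a market.
\end{proposition}

A secret order cannot affect reputation, so the adviser chooses it for its
trading profit alone. No type accepts an expected loss, and insurers break
even. Hence almost no type expects a gain. The marginal adviser would like to
buy protection at the pooled quote $m(c)$, but the more confident advisers
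who would have to subsidize her stay away.

\section{Public protection}\label{sec:public}

Once the order is public, staying away is itself a signal.

\begin{theorem}\label{thm:public}
Suppose trade is public and $\min\{N,B\}\ge\Dbar$. An equilibrium exists, and
in every equilibrium:
\begin{enumerate}[label=(\roman*)]
 \item advice is first best, and type $p$ obtains $\max\{M(p),0\}$;
 \item almost every recommender holds $n(q)=\Delta(q)$, so her career payoff
 and net insurance receipts sum to $\gamma\rho$ after either outcome.
\end{enumerate}
\end{theorem}

The key deviation is the order $n=\Delta$. It is an ordinary demand curve,
since it asks for more protection as the price $1-q$ falls. By
\eqref{eq:payoff} it yields $M(p)$ under every belief, so no inference can
punish it. Each type therefore obtains at least $\max\{M(p),0\}$. On average,
however, both reputation and trade are fair bets. The adviser's expected
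payoff is just the expected material payoff of her advice, and only first-best
advice makes this large enough.

The theorem determines advice and payoffs but not how much is revealed. In
one equilibrium all recommenders buy $\Delta(m(\cFB))>0$ units. In another,
type $p$ buys $\Delta(p)$ units and reveals her confidence. In the second,
more confident advisers bet more heavily against their own projects. A
stronger claim puts more reputation at stake and so calls for a larger hedge.

It may seem that the adviser could hedge in public and unwind the hedge in
private. This does not upset the result.

\begin{corollary}\label{cor:both}
Suppose a recommender submits both a public order and a secret order, and the
insurers who take the secret order see both. If the limits on the public
order satisfy $\min\{N,B\}\ge\Dbar$, an equilibrium exists and advice is first
best in every equilibrium.
\end{corollary}

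Public trade has to be available. It does not have to be the only kind.

\section{Limits on positions}\label{sec:limits}

LVZ study a cap on what the organization may pay after failure. The
corresponding constraint here is a limit on what the adviser may trade.

\begin{theorem}\label{thm:limits}
Suppose trade is public.
\begin{enumerate}[label=(\roman*)]
 \item Some equilibrium has first-best advice if and only if
 $N\ge\Delta(m(\cFB))$.
 \item Every equilibrium has first-best advice if and only if
 $\min\{N,B\}\ge\Dbar$. Otherwise there is an equilibrium with a cutoff in
 $(\cFB,\obar)$.
 \item In every equilibrium, each type with
 $M(p)>b\,[\Dbar-\min\{N,B\}]_+$ recommends risk.
\end{enumerate}
\end{theorem}

Both limits matter in part (ii) because a deviator can be punished in two
ways. Observers may take her to be extremely confident, so that failure is
very damaging. Protection answers this. They may instead take her to have
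recommended a project she thought was bad, so that success shows her judgment
to be poor. Only a bet on success answers that. Part (iii) shows that excess
caution disappears gradually as the limits approach $\Dbar$.

\begin{proposition}\label{prop:onesided}
Suppose trade is public.
\begin{enumerate}[label=(\roman*)]
 \item If $B=0$, or $N=0$, or only constant orders are permitted, there is an
 equilibrium with cutoff $\cLF$ and no trade.
 \item If $N=0$ and $\cFB\ge\frac12$, then in every equilibrium almost no type
 below $\cLF$ recommends risk.
\end{enumerate}
\end{proposition}

Part (ii) concerns a rule that lets an insider back her project and forbids
her to bet against it. When failure costs at least as much as success gains,
such a market recovers none of the projects lost under laissez faire.

With constant orders and $\min\{N,B\}\ge\Dbar$, first best remains an
equilibrium, and the other equilibria are fragile. In any of them, the set $T$
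of types who obtain less than $M(p)$ has positive probability, since otherwise
the argument for Theorem~\ref{thm:public} would apply. If a purchase of
$\Delta(\E[p\mid T])$ units were believed to come from $T$, it would yield
$M(p)$ and attract exactly $T$. This is a credible neologism in the sense of
\citet{Farrell1993}. Demand schedules make such a refinement unnecessary.

\section{General information structures}\label{sec:general}

In the LVZ model the signal alone tells the adviser nothing about her
ability. In other models it does, and she then has a second reason to distort
her advice: she wants to look like someone who thinks well of herself. We now
ask how much of this motive survives public trade.

\subsection{Environment}

The state $\omega$ lies in a finite set $\Omega$. The adviser's type $x$ lies
in a compact metric space $X$ and may include information about $\theta$. The
law of $(\theta,\omega)$ given $x$ is continuous in $x$. Her \emph{belief}
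$\pi(x)$ about $\omega$ has full support, and her \emph{self-assessment} is
$e(x)=\Prb(H\mid x)$. When $X$ is finite, each type has positive probability.

A \emph{decision problem} consists of finitely many actions $a$, material
payoffs $u(a,\omega)$, and, for each action, a public outcome $y$ in a finite
set $Y_a$. The outcome has law $\Lambda_a(y\mid\omega)$ and is independent of
$(\theta,x)$ given $\omega$. Outcomes that never occur are deleted. Let
$u_a(x)$ be type $x$'s expected material payoff and $\pi_a(x)$ her belief
about $y$. An action is \emph{identifying} if the matrix $\Lambda_a$ has rank
$|\Omega|$. This holds, for example, if the action reveals the state with a
fixed positive probability.

The adviser publicly chooses an action, an order, and a cheap-talk statement
in $X$; we call the triple a \emph{message}. There is one security for each
outcome. An order is any continuous map from distributions $q$ on $Y_a$ to
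portfolios $n(q)\in\R^{Y_a}$. A belief $\nu$ over $X$ determines prices
$q=\int\pi_a\,d\nu$ and reputations
$\mu_y(\nu)=\int\Prb(H,y\mid x)\,d\nu/q_y$. Type $x$ then obtains
\begin{equation}\label{eq:w}
 u_a(x)+\pi_a(x)\cdot w(\nu),\qquad
 w(\nu)=\gamma\mu(\nu)+n(q)-\{q\cdot n(q)\}\one .
\end{equation}
Equilibrium is defined as before. Its \emph{loss} is $\E[\max_a u_a(x)]$ minus
the expected material payoff, and it is \emph{efficient} if the loss is zero.

\subsection{What trade can and cannot remove}

Define
\begin{equation}\label{eq:env}
 e_a(x)=\sup\bigl\{v\cdot\pi_a(x):\ v\in\R^{Y_a},\
 v\cdot\pi_a(x')\le e(x')\text{ for all }x'\in X\bigr\}.
\end{equation}
Let $\check e(x)$ be the same expression with $\pi$ in place of $\pi_a$. It is
the convex envelope of self-assessment over beliefs, evaluated at $\pi(x)$.
For an identifying action, $v\mapsto\Lambda_a v$ maps onto $\R^\Omega$, so
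$e_a=\check e$.

\begin{lemma}\label{lem:minimax}
Fix an action $a$.
\begin{enumerate}[label=(\roman*)]
 \item For each $x$ and $\varepsilon>0$, some order gives type $x$ at least
 $u_a(x)+\gamma e_a(x)-\varepsilon$ under every belief.
 \item For each order, some belief gives every type $x$ at most
 $u_a(x)+\gamma e_a(x)$.
\end{enumerate}
\end{lemma}

The order in part (i) is a steep linear demand curve through the adviser's own
belief. If observers disagree with her about the outcome, she profits from the
disagreement. To hurt her they must agree with her about the outcome and still
think poorly of her. The envelope measures how poorly they can think of her
while agreeing.

\begin{theorem}\label{thm:general}
Suppose trade is public and positions are unlimited.
\begin{enumerate}[label=(\roman*)]
 \item If all actions are identifying, the loss in every equilibrium is at
 most
 \[
  \Gamma=\gamma\,\E[e(x)-\check e(x)].
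 \]
 \item Suppose that $e$ is constant, or that all actions are identifying and
 $e=\psi\circ\pi$ for a real-valued convex function $\psi$ on the simplex.
 Then an equilibrium exists and every equilibrium is efficient.
 \item Suppose $X$ is finite. Every decision problem has an equilibrium, and
 some problem with $y=\omega$ has an equilibrium with loss exactly $\Gamma$.
 If $\Gamma>0$ and distinct types hold distinct beliefs, some problem with
 $y=\omega$ has no efficient equilibrium.
\end{enumerate}
\end{theorem}

For finitely many types, therefore, $\Gamma$ is the largest loss over all
equilibria of all problems with identifying actions. All these equilibria are
efficient if and only if $e=\check e$. The case of constant $e$ shows that
the efficiency in Theorem~\ref{thm:public} does not depend on linear
densities.

Convexity says that an adviser with an intermediate belief rates herself no
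higher than the average of more extreme advisers whose beliefs average to
hers. Two familiar families satisfy it.

\begin{corollary}\label{cor:families}
Suppose trade is public, positions are unlimited, and all actions are
identifying. For any full-support prior on the state, an equilibrium exists
and every equilibrium is efficient in each of the following cases.
\begin{enumerate}[label=(\roman*)]
 \item $X=[0,1]$, the density of $x$ given $(\theta,\omega)$ is positive and
 affine in $x$, and $\pi(0)\ne\pi(1)$.
 \item There are two states. The adviser first learns a private probability
 $r$ of being type $H$, with $(r,\theta)$ independent of $\omega$. She then
 sees a binary signal that, given $(r,\theta,\omega)$, equals $\omega$ with
 probability $k_\theta$, where $\frac12\le k_L<k_H<1$.
\end{enumerate}
\end{corollary}

The first case includes the LVZ signals with any prior. The second includes an
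adviser who knows her ability exactly, or not at all. Convexity is a real
restriction, however. It fails for the LVZ signals when $l>0$ and the adviser
knows her ability, because advisers of different ability then share beliefs.

Identification matters too, and a little of it is enough.

\begin{proposition}\label{prop:audit}
In the LVZ model let $\Prb(\omega=1)\in(0,1)$ differ from $\frac12$, with
$\cFB$ interior to the range of confidence. Let trade be public and
unlimited. Suppose a declined project's quality is publicly revealed with
probability $\eta$, independently of everything else. If $\eta=0$, no
equilibrium is efficient. If $\eta>0$, an equilibrium exists and every
equilibrium is efficient.
\end{proposition}

With an unequal prior, a signal that agrees with the prior is good news about
ability. Declining then carries a reputation of its own, and the adviser can
trade her way out of it only if there is something to bet on. Rare audits
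provide this, although the positions needed grow like $1/\eta$.

\section{Numerical illustration}\label{sec:numerical}

Take LVZ's benchmark: $h=.8$, $l=.2$, $\rho=\frac12$, $\gamma=1$,
$g=\ell=.4$, and organizational stakes of $10$ each way. First-best surplus
is $1.25$. The cutoffs and costs that LVZ report imply that the organization
earns $1.2374$ under laissez faire and $1.2437$ under their optimal contract.
The contract recovers about half of the loss. Public trade recovers all of it.

In the pooled first-best equilibrium the quote is $.625$, and each recommender
buys $\Delta(.625)=.16$ units. After success her reputation rises from $.50$
to $.56$ and she pays $.06$. After failure it falls to $.40$ and she collects
$.10$ net. First best is an equilibrium once $N\ge.16$. It is the only
equilibrium outcome once both limits reach $\Dbar=.4$.

\section{Conclusion}\label{sec:conclusion}

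In the LVZ model, reputational caution comes from a bet that the adviser must
take and cannot resell. A public, two-sided market for demand schedules lets
her resell it, and the caution disappears. A secret market does nothing. For
an organization in this setting, permitting disclosed hedges is better than
paying for failure.

The argument has limits. It uses risk neutrality, a linear career payoff, an
adviser able to honor her bets, and a belief shared by insurers and employers.
It also takes her information and the project's quality as given. A fully
hedged adviser keeps her material stake in success but has no career stake in
it. Where career concerns motivate useful effort, that loss would have to be
weighed against better advice, and we have not done so.

\appendix

\section{Preliminaries}

\begin{proof}[Proof of Lemma~\ref{lem:bet}]
The signal is uniform for either ability, so $\Prb(H\mid p)=\rho$. This gives
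the claim for safe advice. Since $2x-1=(2p-1)/b$ and $h-b=(1-\rho)(h-l)$,
\[
 \gamma\Prb(H,\omega=1\mid p)
 =\frac{\gamma\rho}{2}\Bigl\{1+\frac hb(2p-1)\Bigr\}
 =\gamma\rho p+\frac\kappa b\Bigl(p-\frac12\Bigr).
\]
Hence $\gamma\Prb(H,\omega=0\mid p)=\gamma\rho(1-p)-(\kappa/b)(p-\frac12)$.
Both are affine in $p$. Average them under the belief and divide by $q$ and
$1-q$ respectively.
\end{proof}

\begin{lemma}\label{lem:deter}
For each continuous $\varphi:[\ubar,\obar]\to\R$ there is $q\in[\ubar,\obar]$
with $(p-q)\varphi(q)\le0$ for all $p\in[\ubar,\obar]$.
\end{lemma}

\begin{proof}
Take a zero of $\varphi$ if there is one. Otherwise $\varphi$ has constant
sign. Take $q=\obar$ if it is positive and $q=\ubar$ if it is negative.
\end{proof}

In an equilibrium with public trade, let $U(p)$ be type $p$'s payoff and put
$Y=U-M$. For an order $n$ with quote $q$, call $\lambda=\Delta(q)-n(q)$ its
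\emph{slope}. By \eqref{eq:payoff},
\begin{equation}\label{eq:support}
 Y(p)\ge\lambda(p-q)\ \text{ for all }p,\quad
 \text{with equality for types that submit }n.
\end{equation}
Let $\one_R$ be the indicator of risky advice.

\begin{lemma}\label{lem:account}
In every equilibrium with public trade:
\begin{enumerate}[label=(\alph*)]
 \item $U$ and $Y$ are convex and continuous;
 \item $\E[Y\one_R]=0$ and $\E[U]=\E[M\one_R]$;
 \item $Y(q)=0$ at the quote of almost every submitted order;
 \item if advice is first best and $Y=0$ on $[\cFB,\obar]$, almost every
 submitted order has slope zero.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) $U$ is a finite-valued supremum of affine functions. It is therefore
convex and lower semicontinuous on a compact interval, and so continuous.

(b) Given almost any submitted order, $p$ has mean $q$, so $Y(p)$ has mean zero
by \eqref{eq:support}. Take expectations, and note that $U=0$ for types who
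advise safety.

(c) Jensen's inequality gives $Y(q)\le\E[Y(p)\mid n]=0$, and
\eqref{eq:support} gives $Y(q)\ge0$.

(d) Almost every recommender has a type in $(\cFB,\obar)$. The affine function
$p\mapsto\lambda(p-q)$ belonging to her order is nonpositive on this interval
and vanishes at her type. So $\lambda=0$.
\end{proof}

\section{Secret and public protection}

\begin{proof}[Proof of Proposition~\ref{prop:secret}]
Let $q_0$ be the mean of employers' belief after $R$, and put
$\Pi(p)=M(p)+(p-q_0)\Delta(q_0)$. Let $q_n$ be the quote for order $n$, and put
$\tau(p)=\sup_n(q_n-p)\,n(q_n)$. The zero order gives $\tau\ge0$. Risky advice
is worth $\Pi(p)+\tau(p)$, and a recommender's expected trading profit is
$\tau(p)$. Given the order, this nonnegative profit has mean zero. So
$\tau(p)=0$ for almost every recommender.

It follows that almost every recommender has $\Pi(p)\ge0$, while every type
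who advises safety has $\Pi(p)\le\Pi(p)+\tau(p)\le0$. Up to a null set, the
advice rule is an equilibrium without a market.

Suppose a recommender with $\tau(p)=0$ holds $n(q_n)\ne0$. Then $q_n=p$, and
her order is strictly profitable for every type on one side of $p$. So $p$ is
the smallest or the largest zero of $\tau$, which has probability zero.

Conversely, take an equilibrium without a market and let all recommenders
submit the zero order. Give each other order the quote from
Lemma~\ref{lem:deter} with $\varphi=-n$. Then $\tau=0$, and no deviation pays.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:public}]
For existence, let types $p\ge\cFB$ submit the constant order
$\Delta(m(\cFB))\in(0,\Dbar)$, and let the rest advise safety. The quote is
$m(\cFB)$, so this order yields $M(p)$. Give each other order the quote from
Lemma~\ref{lem:deter} with $\varphi=\Delta-n$. It yields at most $M(p)$, so we
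have an equilibrium.

Now take any equilibrium. The order $n=\Delta$ is permitted and yields $M(p)$
at every quote, so $U\ge\max\{M,0\}$. By Lemma~\ref{lem:account}(b),
\[
 \E[\max\{M,0\}]\le\E[U]=\E[M\one_R]\le\E[\max\{M,0\}].
\]
Equality on the right means that advice is first best. Equality on the left
and continuity give $U=\max\{M,0\}$. Part (ii) follows from
Lemma~\ref{lem:account}(d) and Lemma~\ref{lem:bet}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:both}]
Replacing the secret order by zero changes neither reputations nor the public
quote. So a recommender's expected secret profit is nonnegative. It has mean
zero given both orders, and is therefore zero almost surely. The proof of
Lemma~\ref{lem:account}(b), conditioning on the public order, again gives
$\E[U]=\E[M\one_R]$. The public order $\Delta$ with the zero secret order
still yields $M(p)$, so advice is first best as above. For existence, add zero
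secret orders to the equilibrium just constructed, and quote each nonzero
secret order $n'$ using Lemma~\ref{lem:deter} with $\varphi=-n'$.
\end{proof}

\section{Limits on positions}

For $\lambda\ge0$ let $c_\lambda\in[\cFB,\obar)$ solve
$M(c)=\lambda(\obar-c)/2$, and put $n_\lambda=\Delta(m(c_\lambda))-\lambda$.
Both are continuous in $\lambda$. At $\lambda=0$ they equal $\cFB$ and
$\Delta(m(\cFB))>0$. For $\lambda>0$ we have $c_\lambda>\cFB$.

\begin{lemma}\label{lem:pool}
Let $\lambda>0$. Suppose the constant order $n_\lambda$ is permitted and each
other permitted order satisfies at least one of
\begin{align}
 \Dbar-n(\obar)&\ge\lambda/2,\label{eq:top}\\
 \Dbar+n(\ubar)&\ge M(c_\lambda)/(c_\lambda-\ubar).\label{eq:bottom}
\end{align}
Then there is an equilibrium with cutoff $c_\lambda$ in which all recommenders
submit $n_\lambda$.
\end{lemma}

\begin{proof}
Write $c=c_\lambda$. At quote $m(c)$ the order $n_\lambda$ yields
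$M(p)+\lambda\{p-m(c)\}=(s+\lambda)(p-c)$. The candidate payoff is thus
$(s+\lambda)[p-c]_+$. It lies above every affine function that vanishes at $c$
and has slope in $[0,s+\lambda]$.

If an order satisfies \eqref{eq:top}, quote $\obar$. It yields at most
$M(p)+(\lambda/2)(p-\obar)$, which is such a function. If it satisfies
\eqref{eq:bottom}, quote $\ubar$. It yields at most $M(p)-k(p-\ubar)$, where
$k=M(c)/(c-\ubar)$. This is also such a function, because $\ubar<\cFB<c$
implies $0<k<s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
(i) The equilibrium constructed for Theorem~\ref{thm:public} needs only
$N\ge\Delta(m(\cFB))$.

Conversely, take a first-best equilibrium. Continuity gives $Y(\cFB)=0$.
Suppose $Y$ is negative somewhere in $(\cFB,\obar]$. Being convex, it then has
at most two zeros. Almost every submitted order has a quote above $\cFB$, so
by Lemma~\ref{lem:account}(c) almost all have the same quote $q^*$, and $Y<0$
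on $(\cFB,q^*)$. For almost every $p$ in this interval, the line in
\eqref{eq:support} for an order that $p$ submits touches $Y$ at both $p$ and
$q^*$. So $Y$ is affine on $[p,q^*]$. Letting $p\downarrow\cFB$ shows that $Y$
is affine on $[\cFB,q^*]$. It vanishes at both ends, a contradiction.

Thus $Y\ge0$ on $[\cFB,\obar]$, and Lemma~\ref{lem:account}(a),(b) give $Y=0$
there. By part (d) of that lemma, $\Delta(q)=n(q)\le N$ for almost every
submitted order. The mean quote is $m(\cFB)$, so $q\ge m(\cFB)$ with positive
probability. Since $\Delta$ is increasing, $N\ge\Delta(m(\cFB))$.

(ii) Sufficiency is Theorem~\ref{thm:public}. For necessity, first let
$N<\Dbar$ and put $\bar\lambda=\Dbar-N$. Then $n_{\bar\lambda}<N$. If
$n_{\bar\lambda}\ge0$, take $\lambda=\bar\lambda$. Otherwise continuity gives
$\lambda\in(0,\bar\lambda)$ with $n_\lambda=0$. In either case $n_\lambda$ is
permitted and all orders satisfy \eqref{eq:top}.

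Next let $B<\Dbar\le N$. For small $\lambda>0$ we have $n_\lambda\in(0,\Dbar)$
and $M(c_\lambda)/(c_\lambda-\ubar)\le\Dbar-B$, so all orders satisfy
\eqref{eq:bottom}. In both cases Lemma~\ref{lem:pool} gives an equilibrium with
cutoff $c_\lambda\in(\cFB,\obar)$.

(iii) Let $n$ be $\Delta$ truncated to $[-B,N]$. Then
$|\Delta-n|\le[\Dbar-\min\{N,B\}]_+$, and always $|p-q|\le b$. For the stated
types, \eqref{eq:payoff} is positive at every quote.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:onesided}]
(i) Write $m=m(\cLF)$ and take $\lambda=\Delta(m)\in(0,\Dbar)$. Since
$M(\cLF)=K(\cLF)$, we have $c_\lambda=\cLF$ and $n_\lambda=0$. An order with
$n(\obar)\le0$ satisfies \eqref{eq:top}. Next, $m-\cLF\le b/2$,
$m-\frac12=(\cLF-\ubar)/2$ and $m(1-m)\ge(1-b^2)/4$. Therefore
\[
 M(\cLF)=K(\cLF)\le(\cLF-\ubar)\,\Dbar/2,
\]
and an order with $n(\ubar)\ge0$ satisfies \eqref{eq:bottom}. In each of the
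three cases every permitted order is of one of these two kinds. Apply
Lemma~\ref{lem:pool}.

(ii) We may assume that risk is recommended with positive probability. Given
almost any submitted order, the mean payoff is $M(q)$, which must be
nonnegative. So $q\ge\cFB\ge\frac12$. As $N=0$, the order's slope satisfies
$\lambda\ge\Delta(q)\ge0$, and the payoff it gives is strictly increasing in
$p$. Hence advice follows a cutoff $c<\obar$.

If $q=\cFB$, the mean payoff is zero, so almost all who submit the order get
zero and have $p=\cFB$. This event is null. Thus almost every submitted order
has $q>\frac12$ and $\lambda>0$. If two of them had quotes $q_1<q_2$,
Lemma~\ref{lem:account}(c) and \eqref{eq:support} would give
$0=Y(q_2)\ge\lambda_1(q_2-q_1)>0$. So there is a single quote, which must be
$m(c)$. For almost every $p\in(c,m(c))$,
\[
 0\le U(p)\le M(p)-\{m(c)-p\}\Delta(m(c)).
\]
Letting $p\downarrow c$ gives $K(c)\le M(c)$, so $c\ge\cLF$.
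\end{proof}

\section{General information structures}

Call $v$ \emph{feasible} for $a$ if it satisfies the constraints in
\eqref{eq:env}. For every message and belief, \eqref{eq:w} gives
\begin{equation}\label{eq:fair}
 \int\pi_a(x)\cdot w(\nu)\,d\nu(x)=\gamma\,q\cdot\mu(\nu)=\gamma\int e\,d\nu .
\end{equation}
Also, for any $v$ and $\nu$, the constant order $\gamma\{v-\mu(\nu)\}$ gives
type $x$, under belief $\nu$, the payoff
\begin{equation}\label{eq:tilt}
 u_a(x)+\gamma\Bigl\{\int e\,d\nu+v\cdot(\pi_a(x)-q)\Bigr\}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:minimax}]
(i) Choose a feasible $v$ with
$\gamma v\cdot\pi_a(x)\ge\gamma e_a(x)-\varepsilon/2$. Consider the order
$n(q)=k\{\pi_a(x)-q\}$ with $k>0$. Fix any $\nu$, and put $d=\pi_a(x)-q$ and
$\mu=\mu(\nu)$. Feasibility gives $q\cdot\mu=\int e\,d\nu\ge v\cdot q$. Hence
\begin{align*}
 \pi_a(x)\cdot w(\nu)
 &=\gamma q\cdot\mu+\gamma d\cdot\mu+k\|d\|^2\\
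 &\ge\gamma v\cdot\pi_a(x)+\gamma d\cdot(\mu-v)+k\|d\|^2\\
 &\ge\gamma v\cdot\pi_a(x)-\gamma^2\|\mu-v\|^2/(4k).
\end{align*}
Since $\mu\in[0,1]^{Y_a}$, the subtracted term is below $\varepsilon/2$ for
all $\nu$ when $k$ is large.

(ii) Put $\varphi(x,\nu)=\pi_a(x)\cdot w(\nu)-\gamma e(x)$. Prices are bounded
away from zero, so $\varphi$ is jointly continuous when beliefs carry the weak
topology. Map each $\nu$ to the set of distributions supported on
$\arg\max_x\varphi(x,\nu)$. This correspondence has a closed graph and nonempty
convex values, and its domain is a compact convex subset of a locally convex
space. It therefore has a fixed point $\nu$ \citep{Glicksberg1952}. There,
$\max_x\varphi(x,\nu)=\int\varphi(x,\nu)\,d\nu(x)=0$ by \eqref{eq:fair}. So
$w(\nu)/\gamma$ is feasible, and $\pi_a(x)\cdot w(\nu)\le\gamma e_a(x)$ for
all $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
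(i) By Lemma~\ref{lem:minimax}(i), equilibrium payoffs satisfy
\begin{equation}\label{eq:guarantee}
 U(x)\ge\max_a\{u_a(x)+\gamma e_a(x)\}.
\end{equation}
In particular the nonmaterial part of the payoff is bounded below, so we may
compute its expectation by conditioning on the message. By \eqref{eq:fair},
$\E[U]$ equals the expected material payoff plus $\gamma\E[e]$. With
identifying actions, \eqref{eq:guarantee} gives
$\E[U]\ge\E[\max_a u_a]+\gamma\E[\check e]$. Subtracting proves the bound.

(ii) In both cases, for each $a$ and $x$ there is a feasible $v$ with
$v\cdot\pi_a(x)=e(x)$. If $e$ is constant, take $v=e\one$. Otherwise $\psi$ has
a supporting affine function at the relative interior point $\pi(x)$. On the
simplex this function is linear, and identification lets us write its
coefficient vector as $\Lambda_a v$. Thus $e_a=e$ for all $a$, and the
argument for (i) gives zero loss.

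For existence, let type $x$ take her first materially optimal action in some
fixed ordering. Let $v(x)$ be the vector of least norm with the property just
stated. It is measurable in $x$, because for each action these vectors form a
convex-valued correspondence with a closed graph. She announces $x$ and
submits the constant order $\gamma\{v(x)-\mu(\delta_x)\}$, where $\delta_x$ is
the point mass at $x$. By \eqref{eq:tilt}, this message gives type $x'$
\[
 u_a(x')+\gamma v(x)\cdot\pi_a(x')\le\max_{a'}u_{a'}(x')+\gamma e(x'),
\]
with equality at $x'=x$. Lemma~\ref{lem:minimax}(ii) supplies beliefs that
deter all other messages.

(iii) \emph{Existence.} With $X$ finite, \eqref{eq:env} is a feasible and
bounded linear program. Let $v_{a,x}$ solve it. Consider an auxiliary game
with the finitely many messages $j=(a,x')$, in which message $j$ pays
\eqref{eq:tilt} with $v=v_j$.

This game has an equilibrium. To see this, require each type to send each
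message with probability at least $\epsilon$. Bayesian beliefs are then
continuous in the strategy, and Kakutani's theorem gives a constrained
equilibrium. As $\epsilon\downarrow0$, take a subsequence along which
strategies and beliefs converge. Payoffs are continuous in beliefs, so the
limit is an equilibrium. Call its beliefs $\nu_j$.

Feasibility gives $\int e\,d\nu\ge v_{a,x}\cdot q$ for every $\nu$. So message
$(a,x)$ gives type $x$ at least $u_a(x)+\gamma e_a(x)$, and the auxiliary
equilibrium satisfies \eqref{eq:guarantee}. In the original game, replace
$j=(a,x')$ by action $a$, statement $x'$ and the constant order
$\gamma\{v_j-\mu(\nu_j)\}$, keeping the belief $\nu_j$. Payoffs are unchanged.
Give all other messages the beliefs of Lemma~\ref{lem:minimax}(ii). By
\eqref{eq:guarantee}, none is profitable.

\emph{Attainment.} Let $y=\omega$, and let $v_x$ attain $\check e(x)$. Offer
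one action with payoff zero and, for each $x$, an action $a_x$ with the
state-independent payoff $-\gamma\{e(x)-\check e(x)\}$. Let type $x$ choose
$a_x$, announce $x$, and submit $\gamma\{v_x-\mu(\delta_x)\}$. By
\eqref{eq:tilt}, this gives type $x'$ the payoff
$\gamma v_x\cdot\pi(x')\le\gamma\check e(x')$, with equality at $x'=x$. Material
payoffs are nonpositive, so Lemma~\ref{lem:minimax}(ii) holds every other
message to at most $\gamma\check e(x')$. This is an equilibrium with loss
$\Gamma$.

\emph{Failure of efficiency.} Let $y=\omega$, with actions $a_x$ and payoffs
$u(a_x,\omega)=-\varepsilon\|\delta_\omega-\pi(x)\|^2$. Type $x'$ loses
$\varepsilon\|\pi(x)-\pi(x')\|^2\le2\varepsilon$ by choosing $a_x$ instead of
$a_{x'}$. Beliefs are distinct, so in an efficient equilibrium each type
chooses her own action and is revealed. By \eqref{eq:fair} her nonmaterial
payoff is $\gamma e(x)$. Let $w_x$ be the vector \eqref{eq:w} for a message
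that $x$ uses. No type gains by imitating it, so
$w_x\cdot\pi(x')\le\gamma e(x')+2\varepsilon$ for all $x'$. Then
$(w_x-2\varepsilon\one)/\gamma$ is feasible, which gives
$\gamma\check e(x)\ge\gamma e(x)-2\varepsilon$ for every $x$. This is impossible
when $2\varepsilon<\Gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:families}]
We verify the convexity required in Theorem~\ref{thm:general}(ii).

(i) The posterior over $(\theta,\omega)$ at $x$ is a mixture of the posteriors
at $0$ and $1$, with some weight $\beta(x)$. Both $\pi(x)$ and $e(x)$ are affine
in $\beta(x)$. Since $\pi(0)\ne\pi(1)$, $e$ is an affine function of $\pi$.

(ii) Let $p_{\theta\sigma}$ be the probability of state $1$ given ability
$\theta$ and signal $\sigma\in\{0,1\}$. Then
$p_{H0}<p_{L0}\le p_{L1}<p_{H1}$. An adviser with signal $\sigma$ has belief
$p=e\,p_{H\sigma}+(1-e)p_{L\sigma}$, so
\[
 e=\psi_\sigma(p),\qquad\text{where }
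 \psi_\sigma(p)=\frac{p-p_{L\sigma}}{p_{H\sigma}-p_{L\sigma}}.
\]
At this belief $\psi_{1-\sigma}(p)\le0\le e$. Hence
$e=\max\{\psi_0(p),\psi_1(p)\}$, which is convex.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:audit}]
If $\eta>0$, both actions are identifying and Corollary~\ref{cor:families}(i)
applies.

Let $\eta=0$ and put $t=2\Prb(\omega=1)-1\ne0$. Then
\[
 e(x)=\rho\,\frac{1+th(2x-1)}{1+tb(2x-1)}
\]
is strictly monotone. By the preceding proof it is a nonconstant affine
function $\psi$ of confidence $p$. Suppose an equilibrium is efficient. Action
$R$ is identifying, so \eqref{eq:guarantee} gives $U\ge M+\gamma\psi$. By
\eqref{eq:fair}, the two sides have the same mean given $R$. They therefore
agree almost everywhere above $\cFB$.

The payoff from a message containing $S$ does not depend on the type. So all
who decline obtain the same payoff, which by \eqref{eq:fair} is
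$\gamma\E[\psi(p)\mid p<\cFB]$. Finally, $U$ is convex in $p$ and hence
continuous at $\cFB$. This gives $\psi(\cFB)=\E[\psi(p)\mid p<\cFB]$, which
contradicts the strict monotonicity of $\psi$.
\end{proof}

\end{document}
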